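# A Short Proof That Finding Locally Optimal Solutions in Bilevel Linear Optimization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prokopyev and Ralphs proved that, for every constant $c>0$, it is NP-hard to compute a leader's decision within Euclidean distance $c^N$ of a locally optimal one in a bilevel linear optimization problem (BLP) with $N$ variables. We give a short, elementary proof by a direct reduction from the maximum cut problem. In the instances constructed, adding the same small amount to all positive coordinates of a non-zero leader's decision changes the objective function at a rate equal to an integer plus one half. This rate cannot vanish, which forces every local optimum to one of two distant faces of the leader's feasible set. The proof uses no quadratic optimization, optimality conditions, penalty parameters or determinant bounds. A small modification shows that the problem is strongly NP-hard.

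## 1 Introduction

This note concerns bilevel linear optimization problems (BLPs), written as

$$
\begin{aligned}
\max_{x}\quad & a^\top x+d_1^\top y\\
\text{s.t.}\quad & x\in\mathcal X:=\{x\in\mathbb R^{n_1}_+\mid A_1x\le b_1\},\\
& y\in\mathcal R(x):=\operatorname*{argmax}_{\hat y}\{d_2^\top\hat y\mid A_2x+B\hat y\le b_2,\ \hat y\in\mathbb R^{n_2}_+\},
\end{aligned}\tag{BLP}
$$

with rational data encoded in binary. The *leader* picks $x$, and the *follower* answers with a point of the *rational reaction set* $\mathcal R(x)$. The constraints defining $\mathcal X$ do not involve $y$. We write $N:=n_1+n_2$ and adopt the two assumptions of Prokopyev and Ralphs [2025].

**Assumption 1 (A1).** *The set $\mathcal X$ is a non-empty polytope.*

**Assumption 2 (A2).** *The follower's constraints define a non-empty polytope whenever $x\in\mathcal X$.*

**Computational complexity.** Solving (BLP) to global optimality is NP-hard [Jeroslow, 1985, Ben-Ayed and Blair, 1990], and strongly so even in the min-max case [Hansen et al., 1992]. Testing a given point for local optimality is also NP-hard [Vicente et al., 1994]. Nesterov [2013] and Tian and So [2025] have results of the latter kind for piecewise linear functions.

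Hardness of testing leaves open whether *some* local optimum is easy to find. Ahmadi and Zhang [2022] showed that finding one is NP-hard for quadratic optimization problems (QPs) over polytopes, and Prokopyev and Ralphs [2025] adapted their argument to BLPs. When the leader has a single variable, a local optimum can be found in polynomial time [Sugishita and Carvalho, 2025].

**Local optimality (for the leader).** The *optimistic* value of $x\in\mathcal X$ is

$$z(x):=a^\top x+\max_{y\in\mathcal R(x)}d_1^\top y,$$

and the *pessimistic* value has a minimum in place of the maximum. In either version, $\hat x\in\mathcal X$ is *locally optimal* if there is an $\epsilon>0$ such that $z(\hat x)\ge z(x)$ for all $x\in\mathcal X$ with $\|x-\hat x\|_2\le\epsilon$. The two versions agree when every $\mathcal R(x)$ is a singleton, as it is in all instances below.

**Contribution and outline.** We give a new proof of the following result.

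**Theorem 1** (Prokopyev and Ralphs [2025])**.** *Fix a constant $c>0$. Given an instance of* (BLP) *satisfying* **A1** *and* **A2**, *it is* NP*-hard to find a point $x\in\mathcal X$ with $\|x-\hat x\|_2\le c^N$ for some locally optimal $\hat x$. This holds even if $d_1=-d_2$ and $\mathcal R(x)$ is a singleton for all $x\in\mathcal X$, and hence in both the optimistic and the pessimistic versions.*

Prokopyev and Ralphs state the radius as $c^{\Theta(N)}$. Any such radius is at most $C^N$ for another constant $C$, so Theorem 1 covers it.

The only complexity result we use is the NP-completeness of the maximum cut problem. Section 2 recalls it, reviews the earlier proof, and describes our instance. Section 3 derives Theorem 1 from a single proposition and then observes that large coefficients can be avoided (Corollary 1). Section 4 explains where the simplification comes from.

**Additional notation.** We write $[n]:=\{1,\dots,n\}$. The indicator vector of $S\subseteq[n]$ is $e_S\in\{0,1\}^n$.

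## 2 Preliminaries and related observations

### 2.1 Maximum cut

Let $G=([n],E)$ be a simple undirected graph with $m:=|E|$ edges. For $S\subseteq[n]$, the *cut* $\delta(S)$ consists of the edges with exactly one end in $S$.

**Theorem 2** (Garey et al. [1976])**.** *Given $G$ and an integer $k$ with $1\le k\le m$, it is* NP*-complete to decide whether $|\delta(S)|\ge k$ for some $S\subseteq[n]$.*

The function $\sum_{ij\in E}|x_i-x_j|$ takes the value $|\delta(S)|$ at $x=e_S$. It is the Lovász extension of the cut function [Lovász, 1983], a familiar tool in continuous formulations of cut problems; see, e.g., Chang et al. [2018]. Identity (4) below is an instance of its standard linearity along level sets, and we verify it directly.

### 2.2 The Ahmadi-Zhang and Prokopyev-Ralphs arguments

Ahmadi and Zhang [2022] optimize a quadratic form over a large simplex. The form encodes the independent set problem with a half-integer threshold. In a no-instance the origin is the only local optimum, and in a yes-instance all local optima lie on the opposite facet. Koh et al. [2026] deduce a similar dichotomy for QPs over a box.

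Prokopyev and Ralphs [2025] obtain this dichotomy for a BLP. They write the Karush-Kuhn-Tucker conditions of the QP as constraints, add a scaling variable $h$, and use the follower to penalize violations of complementarity. Their analysis takes three lemmas and four propositions. It relies on a copositivity criterion derived from the theorem of Motzkin and Straus [1965], and it sizes the penalty by Cramer's rule and Hadamard's inequality. (This description refers to the September 2025 revision. We have not seen the full text of later versions, but the abstract of the journal version describes the same approach. We know of no other proof.)

We keep the dichotomy, the half-integer threshold and the final distance argument from Ahmadi and Zhang, and the variable $h$ from Prokopyev and Ralphs. Our contribution is the choice of instance and the proof of the dichotomy for it.

### 2.3 A BLP for maximum cut

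Given $G$, $k$ and an integer $M>0$, consider the following BLP, in which the leader controls $(x,h)\in\mathbb R^{n+1}$ and the follower controls $y\in\mathbb R^E$:

$$
\begin{aligned}
\max_{x,h}\quad & \sum_{ij\in E}y_{ij}-\left(k-\tfrac12\right)h\\
\text{s.t.}\quad & 0\le x_i\le h\le M\quad\forall i\in[n],\\
& y\in\operatorname*{argmax}_{\hat y\ge0}\Big\{-\sum_{ij\in E}\hat y_{ij}\ \Big|\ x_i-x_j\le\hat y_{ij},\ \ x_j-x_i\le\hat y_{ij},\ \ \hat y_{ij}\le M\quad\forall ij\in E\Big\}.
\end{aligned}\tag{1}
$$

This instance has $N=n+m+1$ variables, and it satisfies **A1** and $d_1=-d_2$. For a feasible $(x,h)$, the follower's feasible region is the non-empty box $\prod_{ij\in E}\big[\,|x_i-x_j|,\,M\,\big]$. So **A2** holds, and the follower's only optimal reaction is $y_{ij}=|x_i-x_j|$. The leader therefore maximizes

$$z(x,h)=\sum_{ij\in E}|x_i-x_j|-\left(k-\tfrac12\right)h.\tag{2}$$

Since $z$ is continuous and the leader's feasible set is compact, a locally optimal solution exists.

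## 3 Proof of the main result

We first show that the coordinate $h$ of any local optimum answers the maximum cut question.

**Proposition 1.** *Let $(x,h)$ be a locally optimal solution of* (1)*.*

*(i) If $h=0$, then $G$ has no cut with at least $k$ edges.*

*(ii) If $h>0$, then $G$ has a cut with at least $k$ edges, and $h=M$.*

*Proof.* For $S\subseteq[n]$, put

$$g(S):=|\delta(S)|-k+\tfrac12.\tag{3}$$

Then $g(S)$ is never zero, and it is positive exactly when $|\delta(S)|\ge k$.

(i) Here $(x,h)=(0,0)$, which has value zero. For every $S\subseteq[n]$ and $t\in[0,M]$, the point $(te_S,t)$ is feasible and has value $t\,g(S)$. Local optimality gives $g(S)\le0$ for every $S$.

(ii) Let $S:=\{i\in[n]\mid x_i>0\}$, and let $\tau$ be the smallest positive entry of the vector $(x,h)$. For $-\tau\le t\le M-h$, consider the point $(x+te_S,\,h+t)$. It is feasible, because $0\le h+t\le M$, because $0\le x_i+t\le h+t$ for $i\in S$, and because the other coordinates remain zero.

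Compare the terms of (2) at the two points. An edge with both ends or neither end in $S$ contributes the same amount at both. For an edge $ij$ with $i\in S$ and $j\notin S$, we have $x_j=0$, so its contribution changes from $x_i$ to $x_i+t$. Hence

$$z(x+te_S,\,h+t)=z(x,h)+t\,g(S)\qquad\text{for }-\tau\le t\le M-h.\tag{4}$$

Small negative values of $t$ cannot improve on $(x,h)$, so $g(S)\ge0$. As $g(S)\ne0$, we get $g(S)>0$, that is, $|\delta(S)|\ge k$. If $h<M$, then small positive values of $t$ would improve on $(x,h)$. Thus $h=M$. $\square$

**Proof of Theorem 1.** Given $(G,k)$ as in Theorem 2, construct (1) with $M:=3\lceil c\rceil^N$. This takes polynomial time, since $M$ has $O(N)$ bits. By Section 2.3, the instance meets all the restrictions in the theorem and has a locally optimal solution.

Let $(x',h')$ be within distance $c^N$ of a locally optimal solution $(x,h)$, so that $|h'-h|\le M/3$. By Proposition 1, $h=M$ if $G$ has a cut with at least $k$ edges, and $h=0$ otherwise. Such a cut therefore exists if and only if $h'>M/2$. $\square$

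The only large number in (1) is $M$, and it can be generated by repeated multiplication. This gives a strengthening of the theorem.

**Corollary 1.** *For every constant $c>0$, Theorem 1 remains true when all data are integers of absolute value $O(N)$. In particular, the problem is strongly* NP*-hard.*

*Proof.* Let $L:=n+m+1$ and $K:=3\lceil c\rceil^2$. Add to (1) the leader's variables $u_1,\dots,u_L$ and the constraints $u_1=K$ and $u_{\ell+1}=Ku_\ell$ for $\ell\in[L-1]$, each written as two inequalities. Replace $M$ by $u_L$ at both levels.

The new variables are constant on the leader's feasible set. Apart from these constant coordinates, the instance is thus (1) with $M=K^L$. It has $N=2L$ variables, and $K^L\ge3\lceil c\rceil^N$, so the test $h'>M/2$ again decides the maximum cut question. After both objective functions are doubled, all data are integers of absolute value at most $\max\{K,2m\}$. $\square$

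## 4 Concluding remarks

For a positively homogeneous objective function, the natural way to exclude a local optimum with $0<h<M$ is to rescale it. Rescaling gives no information at points of value zero. Prokopyev and Ralphs exclude those points by subtracting a very small multiple of $h$ from the objective function and comparing it with lower bounds on the non-zero coordinates of vertices.

The proof above translates the positive coordinates instead. By (4), the slope in that direction is at least $\frac12$ in absolute value, whatever the value of the point, so no estimates are needed. For example, let $G$ be a single edge and $k=1$. The function $z$ vanishes along the whole ray through $(x_1,x_2,h)=(M/4,\,0,\,M/2)$, but it increases from that point at rate $\frac12$ in the direction $(1,0,1)$.

The proof also supplies a certificate: at every non-zero local optimum of (1), the support of $x$ defines a cut with at least $k$ edges.
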